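# A Cascade of Catapults Breaks the Law of Parsimony in Gradient Descent for Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaras et al. proved that gradient descent on an orthogonally initialized deep linear network with $K$ outputs changes each $d\times d$ hidden layer in at most $2K$ directions. Their "law of parsimony" holds at every learning rate. We ask whether it survives an arbitrarily small perturbation. For small targets and readouts, at every depth and width, it does below the classical stability threshold and fails completely in an explicit interval above it. In that interval training still converges, but almost every perturbed run changes all $d$ directions by a fixed amount. We describe the entire trajectory: it is a superposition of $d$ scalar catapults, at most $K$ of which are active at once. Under rounding noise of size $\delta$, the frozen directions are released $K$ at a time, in equally spaced bursts whose period is an explicit multiple of $\log(1/\delta)$. A network with one output therefore has $d$ loss spikes where its compressed equivalent has one.

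## 1 Introduction

Training a wide network often changes its weights in only a few directions. For deep linear networks (DLNs) with whitened data and orthogonal initialization, Yaras et al. [1] showed that this is exact: gradient descent (GD) leaves a large subspace of every layer frozen. This result has led to methods for compressed training [2, 3] and to approximate versions for nonlinear networks [4].

The theorem in [1] has no hypothesis on the learning rate. It thus appears to cover the catapult phase [6], in which the learning rate exceeds the stability threshold and the loss spikes before it converges. However, its proof relies on exact cancellations, and no computed initialization is exactly orthogonal. Does the law describe the runs next to the exact one?

**Contributions.** We find that the answer changes at the stability threshold:

> *In the catapult phase, the frozen subspace is invariant but unstable. Almost every perturbation thaws all of it, a few directions per loss spike.*

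Our results hold for every depth, width and output dimension, when the normalized target and initial readout are small.

- **A description of every nearby run.** Below the threshold, perturbations of the frozen subspace stay small forever. In an explicit interval above it, every nearby run converges and is uniformly close to a sum of scalar catapults. The exact run has at most $2K$ of them, and almost every other run has exactly $d$.
- **The timing of the cascade.** Under small independent errors, we determine the time of every catapult to leading order. The training time becomes linear in the width and in the number of digits of precision.

**Notations and Organization.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\sigma_k$ for the $k$-th largest singular value. We set $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$. Constants $C$ may change from line to line.

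Section 2 gives the setting, Section 3 the main result, and Section 4 the timing. Section 5 discusses related work. All proofs are in the appendices.

## 2 Problem Formulation

**Basic Setup.** The network has depth $L=n+1\ge2$, hidden layers $W_1,\dots,W_n\in\mathbb R^{d\times d}$, and readout $W_L\in\mathbb R^{K\times d}$. For whitened inputs $X$ and labels $Y$, the squared loss is, up to a constant,
$$\ell(\Theta)=\tfrac12\|R\|^2,\qquad R=W_{L:1}-\Phi,\qquad \Phi=YX^\top ,$$
where $\Theta=(W_1,\dots,W_L)$. The hidden layers start at $\varepsilon$ times orthogonal matrices. GD has learning rate $\eta$ and no weight decay.

Rotate the hidden bases, multiply all weights by $\eta^{1/(2n)}$, and multiply $\Phi$ by $\eta^{L/(2n)}$. This reduces the problem to learning rate $1$ and initialization
$$\Theta^\circ=(\rho I,\dots,\rho I,B),\qquad \mu:=\rho^{2n}=\eta\varepsilon^{2n}.$$
We use these units throughout. When $B=0$ and $\Phi=0$, the top Hessian eigenvalue at $\Theta^\circ$ is $\mu$, so the stability threshold is $\mu=2$.

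At fixed $\mu$, the normalization multiplies the target by $(\rho/\varepsilon)^L$ and the readout by $\rho/\varepsilon$. Our smallness hypotheses therefore hold for any given target and readout once $\varepsilon$ is large.

**Perturbed Training.** Let $G_\Phi(\Theta)=\Theta-\nabla\ell(\Theta)$. Its $l$-th block is $W_l-W_{L:l+1}^\top R\,W_{l-1:1}^\top$. A *run* and its total perturbation are given by
$$\Theta(t+1)=G_\Phi(\Theta(t))+\xi(t),\qquad \delta_{\rm tot}=\|\Theta(0)-\Theta^\circ\|+\sum_{t\ge0}\|\xi(t)\|.$$
The *exact run* has $\delta_{\rm tot}=0$. The *frozen subspace* is $F=\ker\Phi\cap\ker B$, which has dimension at least $d-2K$. The law of parsimony [1, Theorem 1, Case 2] says that the exact run satisfies
$$W_l(t)f=W_l(t)^\top f=\rho f\qquad(f\in F,\ l\le n,\ t\ge0).\tag{1}$$
In [1] the readout has the same scale as the hidden layers. Lemma 1 below gives (1) for every $B$.

**Scalar Catapults.** For $d=K=1$, zero target and equal hidden weights $w$, GD is the map
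$$w^+=w(1-a^2w^{2n-2}),\qquad a^+=a(1-w^{2n}).\tag{2}$$
For $2<\mu\le7/3$, a *catapult* is a nonconstant orbit $(w(t),a(t))_{t\in\mathbb Z}$ of (2) that tends to $(\rho,0)$ as $t\to-\infty$. By Lemma 2, its loss rises to at least $(\mu-2)^2/(17n)$ and returns to zero. Meanwhile $w$ decreases by more than
$$\Delta:=\rho-2^{1/(2n)}>0.$$

## 3 Stability and Breakdown of the Law of Parsimony

**Theorem 1.** *Fix $d,L,K$, a number $\mu\in(0,7/3]\setminus\{2\}$, and $\gamma>0$. There is $\delta_0>0$ such that every run with $\|\Phi\|+\|B\|+\delta_{\rm tot}\le\delta_0$ converges to a global minimizer and has the following structure.*

**Case 1.** *If $\mu<2$, then for all unit $f\in F$, $l\le n$ and $t\ge0$,*
$$\|W_l(t)f-\rho f\|\le2\delta_{\rm tot},\qquad\|W_l(t)^\top f-\rho f\|\le2\delta_{\rm tot}.$$

**Case 2.** *If $\mu>2$, there are an integer $0\le j\le d$, catapults $(w_i,a_i)$, orthonormal $f_i\in\mathbb R^d$ and unit $o_i\in\mathbb R^K$, for $i\le j$, such that for all $l\le n$ and $t\ge0$,*
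$$\Big\|W_l(t)-\rho I+\sum_{i=1}^j(\rho-w_i(t))f_if_i^\top\Big\|\le\gamma,\qquad\Big\|W_L(t)-\sum_{i=1}^ja_i(t)\,o_if_i^\top\Big\|\le\gamma.\tag{3}$$
*At each time, at most $K$ of the numbers $|a_i(t)|$ exceed $\gamma$.*

To find $j$, we use the known principle that GD almost never converges to an unstable fixed point [14, 15, 16]. The following form has no smallness hypothesis.

**Proposition 1.** *For every $\Phi$ and Lebesgue-almost every $\Theta(0)$, if the run with $\xi=0$ converges, then its limit satisfies $\|W_{n:1}\|_2^2\le2$.*

**Corollary 1.** *In Case 2, take $\gamma$ and then $\delta_0$ sufficiently small.*

*(i) The exact run has $j\le2K$. If $B=0$, it has $j=\operatorname{rank}\Phi$.*

*(ii) For $\xi=0$ and almost every admissible $\Theta(0)$, we have $j=d$. Consequently $\sigma_d(W_l(\infty)-\rho I)\ge\Delta-\gamma$ for every $l\le n$.*

The proofs are in Appendix A. We add three remarks.

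**Loss of the low-rank bias.** The exact weight update has rank at most $2K$. After a typical perturbation, however small, all $d$ singular values of the update are bounded below. The bound $\Delta-\gamma$ does not shrink with the perturbation.

**Why the catapults take turns.** All frozen directions are equally unstable. They are excited through the readout, however, which has only $K$ rows and so selects at most $K$ of them. On the remaining frozen directions, (1) continues to hold approximately. The instability must therefore start again from the scale of the perturbation.

**Equal scales.** Proposition 1 also applies to the initialization used in [1]. Take $L=2$, $K=1$, $\rho=\frac32$, $B=\frac32e_1^\top$ and $\Phi=\frac{25}{36}e_1^\top$. The exact run reaches zero loss in one step with a rank-one update. Almost every nearby run either fails to converge or has $\sigma_d(W_1(\infty)-\rho I)\ge\frac32-\sqrt2$.

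## 4 Application: Training in Finite Precision

**Problem Setup.** Let $2<\mu\le7/3$ and $B=0$, and start exactly at $\Theta^\circ$. As an idealization of rounding, let all entries of all $\xi(t)$ be independent and uniform on $[-\delta,\delta]$. Define the time at which the $k$-th direction thaws, and the period $T$, by
$$t_k=\min\{t:\sigma_k(W_1(t)-\rho I)\ge\Delta/2\},\qquad T=\frac{\log(1/\delta)}{\log(\mu-1)}.$$

**Theorem 2.** *For every $\zeta\in(0,1)$ there is $\delta_1>0$ with the following property. If $\|\Phi\|\le\delta_1$ and $r=\operatorname{rank}\Phi$, then with probability tending to one as $\delta\to0$,*
$$\left|\frac{t_{r+k}}{T}-\Big\lceil\frac kK\Big\rceil\right|\le\zeta\qquad\text{for all }1\le k\le d-r.$$

The proof is in Appendix B.

**Compressed Networks vs. Wide Networks.** By (1), the exact run is reproduced by a network of width $r$. That network performs $r$ catapults and then converges. The wide network first does the same. It then catapults again near the times $T,2T,\dots,\lceil(d-r)/K\rceil T$. Higher precision spaces these bursts further apart but does not remove them. For $\mu=2.2$, the formula gives $T\approx91$ at $\delta=2^{-24}$ and $T\approx201$ at $\delta=2^{-53}$.

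## 5 Conclusion

For small targets and readouts, the law of parsimony is stable below the threshold $\mu=2$ and is replaced above it by a cascade through all $d$ directions. This does not affect the applications in [1] that use small initialization. Our smallness thresholds come from compactness and may depend on $d$. We do not claim that $7/3$ is optimal, and we do not prove convergence for large targets or readouts. We close with related work.

**Low-dimensional dynamics.** Besides [1–4], the works [5, 13] study DLNs at large learning rates on invariant sets where the dynamics decouple into scalar modes. Our results concern the directions transverse to such a set. Transverse instability is a classical topic in dynamical systems [17].

**Catapults.** The mechanism was identified in [6]. Rigorous results cover quadratic approximations of two-layer networks [7] and special matrix factorization problems [10, 11]. Meltzer, Chen and Liu [9] give sufficient conditions for a catapult phase in quadratic models and two-layer homogeneous networks, including with several data points. They also note that the loss may have several peaks. Repeated catapults have been produced by raising the learning rate or by mini-batching [8], and they resemble the dynamics at the edge of stability [12].

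**Comparison to existing works.** To our knowledge, none of these works determines the number, shape and timing of the catapults for an arbitrarily large unstable eigenspace, or shows that the law of parsimony is unstable. Several of our tools are borrowed:

- Lemma 1 is a perturbed form of the induction in [1].
- The imbalance identity in Lemma 2 is standard for two layers (see [10]).
- Proposition 1 follows the argument of [14–16].
- The extraction of a chain of connecting orbits comes from Morse theory [20].
- Logarithmic escape times are known for diffusions near hyperbolic equilibria and heteroclinic networks [18, 19].

The last results do not apply directly here, because our equilibria form continua and have many neutral directions. Theorem 2 rests instead on a bound for the growth of volume transverse to the parsimonious states.

## References

[1] C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154.

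[2] C. Yaras, P. Wang, L. Balzano, Q. Qu. Compressible dynamics in deep overparameterized low-rank learning & adaptation. arXiv:2406.04112.

[3] S. M. Kwon, Z. Zhang, D. Song, L. Balzano, Q. Qu. Efficient compression of overparameterized deep models through low-dimensional learning dynamics. arXiv:2311.05061.

[4] A. S. Xu, C. Yaras, M. Asato, Q. Qu, L. Balzano. Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208.

[5] A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531.

[6] A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.

[7] L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787.

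[8] L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Catapults in SGD: spikes in the training loss and their impact on generalization through feature learning. arXiv:2306.04815.

[9] D. Meltzer, M. Chen, J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737.

[10] Y. Wang, M. Chen, T. Zhao, M. Tao. Large learning rate tames homogeneity: convergence and balancing effect. arXiv:2110.03677.

[11] S. Liang, G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. Preprint, 2025.

[12] J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. arXiv:2410.24206.

[13] H.-S. Kim, S. Lee. Gradient descent with large step size restores symmetry in deep linear networks with multi-pathway. arXiv:2606.05219.

[14] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

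[15] K. Ahn, J. Zhang, S. Sra. Understanding the unstable convergence of gradient descent. arXiv:2204.01050.

[16] A. Crăciun, D. Ghoshdastidar. On the convergence of gradient descent for large learning rates. Preprint, 2024.

[17] P. Ashwin, J. Buescu, I. Stewart. From attractor to chaotic saddle: a tale of transverse instability. Nonlinearity 9, 1996.

[18] Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. Israel J. Math. 40, 1981.

[19] Y. Bakhtin. Noisy heteroclinic networks. Probab. Theory Related Fields 150, 2011.

[20] M. Schwarz. *Morse Homology*. Birkhäuser, 1993.

# Appendix

Throughout, $\Lambda=\mu-1$.

## A Proofs in Section 3

For $f\in\ker\Phi$, we measure the failure of (1) by the *defect* $z_f=(p_1,\dots,p_L,q_1,\dots,q_n)$, where
$$p_l=(W_l-\rho I)f,\qquad q_l=(W_l-\rho I)^\top f\quad(l\le n),\qquad p_L=W_Lf.$$
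Let $E$ embed $\mathbb R^K$ as the block $p_L$, and put $M_0=I-\mu EE^\top$.

**Lemma 1.** *Along every run,*
$$z_f(t+1)=M(t)z_f(t)+\Xi(t)f,\qquad\|\Xi(t)\|_2\le\sqrt2\|\xi(t)\|.$$
*Here $\Xi(t)$ depends only on $\xi(t)$, and $M=I-J^\top J-H$ is a polynomial in $(\Theta,\Phi)$ evaluated at $\Theta(t)$. On bounded sets,*
$$\|H\|_2\le C\|R\|,\qquad\|J-\rho^nE^\top\|_2\le C\|W_L\|,\qquad\|M-M_0\|_2\le C(\|W_L\|+\|\Phi\|).$$
*If $\Phi=0$ and $W_L^\top o=0$, then $MEo=-\Lambda Eo$.*

*Proof.* Telescoping gives
$$W_{L:k+1}f=\sum_{l>k}\rho^{l-1-k}W_{L:l+1}p_l,\qquad W_{l-1:1}^\top f=\rho^{l-1}f+\sum_{k<l}\rho^{l-1-k}W_{k-1:1}^\top q_k.$$
In particular, $Rf=\sum_l\rho^{l-1}W_{L:l+1}p_l=:Jz_f$. For $k<l$ put $H_{lk}=\rho^{l-1-k}W_{L:l+1}^\top R\,W_{k-1:1}^\top$. One step of $G_\Phi$ then gives
$$p_l^+=p_l-\rho^{l-1}W_{L:l+1}^\top Jz_f-\sum_{k<l}H_{lk}q_k,\qquad q_k^+=q_k-\sum_{l>k}H_{lk}^\top p_l.$$
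These formulas define $H$ and imply the bounds on $H$, $J$ and $M$. Each block of $\xi$ enters the defect at most twice, which bounds $\Xi$. For the last claim, note that $R^\top o=0$ and $W_{L:l+1}^\top o=0$ for $l<L$. ∎

**Lemma 2.** *Let $2<\mu\le7/3$. Along a catapult, $w$ is nonincreasing with limit in $(0,2^{1/(2n)})$. Moreover $|a|\le\rho$ and $\sum_t|a(t)|<\infty$, and the loss reaches at least $(\mu-2)^2/(17n)$.*

*Proof.* Put $h=w^{2n}$ and $g=a^2w^{2n-2}$. From (2),
$$(a^+)^2-a^2=a^2h(h-2),\qquad w^2-(w^+)^2=a^2h(2-g).\tag{4}$$
Suppose $g<1$ at all times before $t$, which holds for very negative $t$. Then $w$ is positive and nonincreasing up to time $t$, so $h\le\mu$. Summing (4) gives
$$a^2\le(\mu-2)(\rho^2-w^2)$$
at time $t$. Hence $g\le(\mu-2)(\mu-h)\le7/9$ at time $t$. By induction these bounds hold at all times, and $gh\le(\mu-2)\mu^2/4<1/2$.

Since $h^+=h(1-g)^{2n}\le h-gh$, we have $\sum gh\le\mu$. Equations (4) also give
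$$(w^2-a^2)^+=(w^2-a^2)(1-gh).$$
Thus $w^2\ge\rho^2\prod(1-gh)>0$, and then $\sum gh<\infty$ forces $a\to0$. If $h\ge2$ at all times, $|a|$ would be nondecreasing and hence identically zero. So $h(\infty)\in(0,2)$, and $a$ decays geometrically at both ends.

Finally, each step with $h\ge2$ increases $a^2$ by at least $\frac12(h-2)(w^2-(w^+)^2)$. At the first time with $h<2$, we therefore have
$$a^2\ge\frac12\int_{2^{1/n}}^{\mu^{1/n}}(x^n-2)\,dx\ge\frac{(\mu-2)^2}{4n\mu}.$$
One step earlier, $a^2$ is smaller by a factor of at most $\Lambda^2$, and the loss is $a^2h/2\ge a^2$. The claim follows from $4\mu\Lambda^2<17$. ∎

Call $\Theta_S=(S,\dots,S,0)$ a *rest state* if $S$ is symmetric with spectrum in $\{\rho\}\cup(0,2^{1/(2n)})$. It is a fixed point of $G_0$. Since $\mu\ne2$, the matrix $A=I-S^{2n}$ has no eigenvalue of modulus one.

**Lemma 3.** *For each rest state there are $\beta,C>0$ and $\theta\in(0,1)$ with the following property. If $\|\Phi\|\le\beta$ and $\|\Theta(t)-\Theta_S\|\le\beta$ for $s\le t\le u$, then for these $t$,*
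$$\|R(t)\|\le C\Big(\theta^{t-s}\|R(s)\|+\theta^{u-t}\|R(u)\|+\sum_{v=s}^{u-1}\theta^{|t-v|}\|\xi(v)\|\Big).$$
*If $\|A\|_2<1$, the term with $R(u)$ can be omitted.*

*Proof.* We have $\|\nabla\ell\|\le C\|R\|$. To first order, a gradient step changes $R$ by $-\sum_lW_{L:l+1}W_{L:l+1}^\top R\,W_{l-1:1}^\top W_{l-1:1}$. Therefore
$$R(t+1)=R(t)A+O(\beta\|R(t)\|+\|\xi(t)\|).\tag{5}$$
Solve the contracting components forward from $s$ and the expanding components backward from $u$. With $x_t=\|R(t)\|$, this gives, for some $\theta_0\in(0,1)$,
$$x_t\le C\Big(\theta_0^{t-s}x_s+\theta_0^{u-t}x_u+\sum_v\theta_0^{|t-v|}\big(\beta x_v+\|\xi(v)\|\big)\Big).$$
The term with $x_u$ is absent if nothing expands.

Fix $\theta\in(\theta_0,1)$. Let $b_t$ be the bracket in the statement plus an arbitrary positive constant, so that $b_v\le\theta^{-|t-v|}b_t$. Then $Q=\max_tx_t/b_t$ satisfies $Q\le C+C\beta Q$. Take $\beta$ small and let the added constant tend to zero. ∎

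**Lemma 4.** *Let $2<\mu\le7/3$. Let $(\hat\Theta(t))_{t\in\mathbb Z}$ be a nonconstant orbit of $G_0$ with $\|\hat\Theta(t)-\Theta_S\|\le C\theta^{|t|}$ for $t\le0$, where $\Theta_S$ is a rest state and $\theta<1$. Then*
$$\hat W_l=S-\sum_{i=1}^j(\rho-w_i)f_if_i^\top\quad(l\le n),\qquad\hat W_L=\sum_{i=1}^ja_i\,o_if_i^\top$$
*for some $1\le j\le K$, catapults $(w_i,a_i)$, orthonormal $o_i$, and orthonormal $f_i\in\ker(S-\rho I)$.*

*Proof.* Enlarge $\theta$ so that $\Lambda\theta>1$, and let $P$ be the projector onto $\ker(S-\rho I)$. The Jacobian of $G_0$ at $\Theta_S$ is the identity on the hidden layers and sends $W_L$ to $W_LA$. So it multiplies the component $W_LP$ by $-\Lambda$ and has norm at most one on the other components.

We first show that, for very negative $t_0$, an orbit obeying the stated bound is determined by $\hat W_L(t_0)P$. Let $y=(y^u,y^c)$ be the difference of two such orbits, split as above, with $y^u(t_0)=0$. For $t\le t_0$, the nonlinear part of $G_0$ has an arbitrarily small Lipschitz constant $\alpha$ on a ball containing both orbits. Hence
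$$\|y^c(t)\|\le\alpha\sum_{v<t}\|y(v)\|,\qquad\|y^u(t)\|\le\alpha\sum_{v=t}^{t_0-1}\Lambda^{t-v-1}\|y(v)\|.$$
The finite number $Q=\sup_{t\le t_0}\theta^t\|y(t)\|$ thus satisfies $Q\le C\alpha Q$. So $Q=0$ and the orbits coincide.

Now take an SVD $\hat W_L(t_0)P=\sum_{i\le j}c_io_if_i^\top$ with $c_i>0$. Complete the $f_i$ to an orthonormal eigenbasis of $S$, and the $o_i$ to an orthonormal basis of $\mathbb R^K$. In these bases, let $O$ and $O'$ be diagonal sign matrices that agree in their first $j$ entries. The isometry
$$W_l\mapsto OW_lO\quad(l\le n),\qquad W_L\mapsto O'W_LO$$
commutes with $G_0$ and preserves $\Theta_S$ and $\hat W_L(t_0)P$. By uniqueness it fixes the orbit.

Since the signs are arbitrary, the hidden layers are diagonal and $\hat W_L$ is supported on its first $j$ diagonal entries. Permuting diagonal hidden layers gives another orbit, so uniqueness also shows that these layers are equal. The first $j$ coordinates therefore follow (2), and the others are constant. The orbit is nonconstant, so $j\ge1$. ∎

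In the next lemma and in Appendix B, limits are taken along a sequence of runs whose index is suppressed.

**Lemma 5.** *Let $2<\mu\le7/3$, and consider runs with $\|\Phi\|+\|B\|+\delta_{\rm tot}\to0$. Along a subsequence, each run converges to a global minimizer and*
$$\sup_{t\ge0}\Big\|\Theta(t)-\Theta_{\rho I}-\sum_q\big(\hat\Theta_q(t-u_q)-\Theta_{S_q}\big)\Big\|\to0.\tag{6}$$
*The sum is over at most $d$ stages. Each $\hat\Theta_q$ is a fixed orbit as in Lemma 4, going from $\Theta_{S_q}$ to $\Theta_{S_{q+1}}$, with $S_1=\rho I$. The times satisfy $u_1\to\infty$ and $u_{q+1}-u_q\to\infty$.*

*Proof.* Suppose we have times $s_q$ with $\Theta(s_q)\to\Theta_{S_q}$, starting with $s_1=0$. Take $\beta,\theta$ from Lemma 3. Let $u_q\le\infty$ be maximal such that the run stays within $\beta$ of $\Theta_{S_q}$ on $[s_q,u_q]$. Summing the steps with Lemma 3 gives, uniformly on this interval,
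$$\|\Theta(t)-\Theta_{S_q}\|\le o(1)+C\theta^{u_q-t}.\tag{7}$$

Suppose $u_q=\infty$ along a subsequence. Letting $u\to\infty$ in Lemma 3 shows that $\sum_t\|R(t)\|<\infty$. Those runs converge to zero loss and stay within $o(1)$ of $\Theta_{S_q}$ after time $s_q$. In this case we stop.

Otherwise $u_q-s_q\to\infty$ by continuity, because $G_0$ fixes $\Theta_{S_q}$. Along a diagonal subsequence, $\Theta(u_q+t)\to\hat\Theta_q(t)$ for every $t\in\mathbb Z$, and the limit is an orbit of $G_0$. It satisfies the bound in Lemma 4 by (7). It is nonconstant because $\|\hat\Theta_q(1)-\Theta_{S_q}\|\ge\beta$. By Lemmas 2 and 4, it tends to a rest state $\Theta_{S_{q+1}}$ in which $\rho$ has smaller multiplicity.

Choose integers $\omega\to\infty$ so slowly that $\omega\le u_q-s_q$ and the convergence is uniform for $|t|\le\omega$. Set $s_{q+1}=u_q+\omega$. Together with (7), this gives $\Theta(t)=\hat\Theta_q(t-u_q)+o(1)$ uniformly on $[s_q,s_{q+1}]$.

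The multiplicity of $\rho$ can drop at most $d$ times, so the construction stops. On each $[s_q,s_{q+1}]$, and on the final unbounded interval, the orbits of the other stages are within $o(1)$ of their endpoints. This proves (6). ∎

**Proof of Theorem 1.** *Case 1.* Apply Lemma 3 with $S=\rho I$, for which $\|A\|_2<1$. As long as the run stays in the $\beta$-ball, $\sum\|R(t)\|\le C\delta_0$. The run thus moves by at most $C\delta_0$, never leaves the ball, and converges to zero loss.

For small $\delta_0$, Lemma 1 gives $\|J\|_2^2\le2$, and hence $\|M(t)\|_2\le1+C\|R(t)\|$. Since $\|z_f(0)\|\le\sqrt2\|\Theta(0)-\Theta^\circ\|$, we obtain
$$\|z_f(t)\|\le\sqrt2\,e^{C\delta_0}\delta_{\rm tot}\le2\delta_{\rm tot}.$$

*Case 2.* If no $\delta_0$ works, apply Lemma 5 to a sequence of counterexamples. The vectors $f_i$ of stage $q$ lie in $\ker(S_q-\rho I)$, which is orthogonal to those of earlier stages. So (6) gives (3), since time shifts of catapults are catapults. Each stage has at most $K$ catapults and the stages move apart, which gives the last assertion. This is a contradiction. ∎

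**Proof of Proposition 1.** At the global minimizer $(2I,\dots,2I,2^{-n}\Phi)$, the Hessian is $\mathcal J^\top\mathcal J$, where $\mathcal J$ is the derivative of $R$. The readout block alone gives $\mathcal J\mathcal J^\top\succeq4^nI$, so $1$ is not a Hessian eigenvalue there. The Jacobian determinant of $G_\Phi$ is therefore a nonzero polynomial, and preimages of null sets are null.

Consider a fixed point with $\|W_{n:1}\|_2^2>2$. Varying only the readout shows that the Hessian has an eigenvalue above $2$. Split differences as $(y^u,y^c)$, according to whether the eigenvalues of the symmetric Jacobian exceed one in modulus. While two orbits stay in a small open ball around the fixed point, the inequality $\|y^u\|>\|y^c\|$ persists and forces geometric growth of $y^u$. The points whose orbits never leave the ball therefore lie on a Lipschitz graph over a proper subspace, which is a null set.

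Countably many such balls cover all these fixed points. An orbit converging to one of them starts in an iterated preimage of one of the corresponding null sets. ∎

**Proof of Corollary 1.** Take $\gamma<\Delta/2$. By (3), the matrix $W_l(\infty)-\rho I$ has $j$ singular values at least $\Delta-\gamma$, and the others are at most $\gamma$. For the exact run, (1) now gives $j\le2K$.

If $B=0$, use the singular bases of $\Phi$. The exact run splits into $\operatorname{rank}\Phi$ scalar networks with nonzero targets, and all other coordinates are constant. Apply Theorem 1 to each scalar network. Without a catapult, it would stay within $O(\gamma)$ of $(\rho,0)$. By (5), its nonzero residual would then grow geometrically forever, which is impossible. Thus $j=\operatorname{rank}\Phi$.

For (ii), if $j<d$, then (3) gives $\|W_{n:1}(\infty)\|_2^2\ge\mu-C\gamma>2$. Proposition 1 excludes this almost everywhere. ∎

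## B Proofs in Section 4

The event in Theorem 2 depends only on the run up to time $(d+1)T$, so we switch the noise off after that time. Then $\delta_{\rm tot}\le CT\delta\to0$. By Theorem 1, all runs below stay in a fixed ball when $\Phi$ and $\delta$ are small.

Here $F=\ker\Phi$ has dimension $m=d-r$. Let $D(t)$ be the linear map $f\mapsto z_f(t)$ on $F$. By Lemma 1,
$$D(0)=0,\qquad D(t+1)=M(t)D(t)+\Xi(t)|_F,\qquad\|\Xi(t)\|_2\le C\delta.\tag{8}$$
Let $V(s,k)\in\mathbb R^{d\times k}$ be a measurable choice of orthonormal right singular vectors for the $k$ smallest singular values of $D(s)$. We first show that the noise excites all of these directions.

**Lemma 6.** *There is $c\in(0,1/2)$ such that, for small $\delta$, the following holds with probability at least $1-C/T$. Put $N=\lfloor cT\rfloor$. For all $s\le dT$ and $k\le\min(K,m)$, if $V=V(s,k)$ satisfies $\|D(s)V\|_2\le\delta^{3/4}$, then*
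$$\sigma_k(D(s+N)V)\ge\delta T^{-3}\sigma_K(\Pi E)-\delta^{3/2},\qquad\Pi=M(s+N-1)\cdots M(s+1).$$

*Proof.* Fix $s$ and $k$, and let $\delta Z$ be the readout block of $\xi(s)$. Use bars for the run in which this one block is set to zero. That run and $V$ are independent of $Z$.

On $[s,s+N]$, boundedness gives $\|M-\bar M\|_2\le C^N\delta$ and $\|DV\|_2\le C^N\delta^{3/4}$. Subtracting the two recursions (8) yields
$$D(s+N)V=\bar D(s+N)V+\delta\,\bar\Pi EZV+O(C^N\delta^{7/4}),\qquad\|\Pi-\bar\Pi\|_2\le C^N\delta.$$
Choose $c$ so small that $C^N\le\delta^{-1/8}$. It then suffices to bound $\sigma_k(\bar D(s+N)V+\delta\bar\Pi EZV)$ from below by $\delta T^{-3}\sigma_K(\bar\Pi E)$.

This is trivial if $\bar\Pi E$ has rank less than $K$. Otherwise, projecting onto its range gives the lower bound
$$\delta\,\sigma_K(\bar\Pi E)\,\sigma_k(Y+ZV),$$
where $Y\in\mathbb R^{K\times k}$ is independent of $Z$.

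Given $Y$ and $V$, the matrix $ZV$ has uniformly bounded support and density. If $\sigma_k(Y+ZV)\le T^{-3}$, some column of $Y+ZV$ lies within $\sqrt k\,T^{-3}$ of the span of the others. That span is a proper subspace because $k\le K$. By Fubini's theorem, this event has probability at most $CT^{-3}$. A union bound over $s$ and $k$ finishes the proof. ∎

**Proof of Theorem 2.** Suppose the theorem fails for some $\zeta$. Then there are targets $\Phi\to0$ for each of which, at arbitrarily small $\delta$, some realization satisfies the conclusion of Lemma 6 and violates that of the theorem.

Set $t_0=0$. By Corollary 1(i) and continuity, $t_r$ stays bounded as $\delta\to0$ for each fixed small $\Phi$. We can therefore choose a sequence of such realizations with $\delta\to0$ and $t_r=o(T)$. Pass to a subsequence on which $r$ is constant and Lemma 5 applies. We will show that $t_{r+k}=\lceil k/K\rceil T+o(T)$ for all $k\le m$, which is a contradiction.

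*Step 1: the stages.* Number the catapults in the order of their stages. By (6) and Lemma 2, $t_k=u_q+O(1)$ if catapult $k$ belongs to stage $q$, and $t_k=\infty$ if there is no $k$-th catapult. Each $w_i$ is monotone, so $\sigma_k(W_1(t)-\rho I)\ge\Delta/3$ for $t\ge t_k$. Since $F$ has codimension $r$, interlacing gives
$$\sigma_k(D(t))\ge\Delta/3\qquad(t\ge t_{r+k}).\tag{9}$$

Call $[u_q-\omega,u_q+\omega)$ the *window* of stage $q$. Here $\omega\to\infty$ so slowly that:

- the windows are disjoint, lie in positive time, and $\omega=o(\log T)$;
- the product of the $M(t)$ over window $q$ is within $o(1)$ of the corresponding product $\hat\Pi_q$ along $\hat\Theta_q$.

By Lemma 1 and (6), $M(t)=M_0+o(1)$ uniformly outside the windows. Along $\hat\Theta_q$ we have $\|M\|_2\le\Lambda+C\|\hat W_L\|$, and $\|\hat W_L\|$ is summable by Lemma 2. With the last claim of Lemma 1, this gives
$$\|\hat\Pi_q\|_2\le C\Lambda^{2\omega},\qquad\hat\Pi_qEb=\Lambda^{2\omega}Eb\quad\text{if }b\perp o_i\text{ for all }i\text{ in stage }q.\tag{10}$$

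*Step 2: growth of length and volume.* For $k\le m$, define
$$y_k(t)=\max\Big\{1,\frac{\sigma_k(D(t))}{T\delta}\Big\},\qquad x_k(t)=\frac{\log y_k(t)}{\log(1/\delta)}\ge0.$$
In (8), adding $\Xi(t)$ multiplies each $y_k$ by at most $1+C/T$. Applying $M(t)$ multiplies each $y_k$ by at most $\max\{1,\|M(t)\|_2\}$. It multiplies $\prod_ky_k$ by at most $\prod_i\max\{1,\sigma_i(M(t))\}$, by Horn's inequality $\prod_{i\le p}\sigma_i(MD)\le\prod_{i\le p}\sigma_i(M)\sigma_i(D)$.

The matrix $M_0$ has $K$ singular values equal to $\Lambda$, and the others equal one. The windows contain $o(T)$ steps, and $\Lambda^T=1/\delta$. Hence, for $s\le t\le(d+1)T$,
$$x_k(t)\le x_k(s)+\frac{t-s}T+o(1),\qquad\sum_kx_k(t)\le\frac{Kt}T+o(1).\tag{11}$$

*Step 3: the next burst is not early.* We argue by induction on $i$. Suppose that $iK<m$ and $t_{r+iK}=iT+o(T)$, which holds for $i=0$.

At time $t_{r+iK}$, inequality (9) gives $x_k\ge1-o(1)$ for $k\le iK$. The second inequality in (11) then forces $x_k=o(1)$ for all $k>iK$. The first inequality in (11), together with (9), now yields
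$$t_{r+iK+1}\ge(i+1)T-o(T).\tag{12}$$

Put $k=\min(K,m-iK)$, $s=t_{r+iK}+2\omega$ and $V=V(s,k)$. By (11), $\|D(s)V\|_2\le\delta^{1-o(1)}$. By (12) and Step 1, the interval $[s,s+N]$ meets no window.

*Step 4: $k$ directions start to grow.* Write a defect as $z=(z',b)$ with $b=p_L$. Choose $\alpha\to0$ with $\alpha\ge1/T$ and $\|M(t)-M_0\|_2\le\alpha$ outside the windows. At those times,
$$\|(z')^+\|\le\|z'\|+\alpha\|z\|+C\delta,\qquad\|b^+\|\ge\Lambda\|b\|-\alpha\|z\|-C\delta.\tag{13}$$

Call $z$ *aligned* if $\|z'\|\le\sqrt\alpha\|b\|$ and $\|b\|\ge T\delta$. By (13), an aligned defect stays aligned outside the windows, and $\|b\|$ grows by a factor of at least $\Lambda-C\alpha$ per step. The same calculation without noise gives
$$\sigma_K(\Pi E)\ge(\Lambda-C\alpha)^{N-1}=\delta^{-c+o(1)}.$$
By Lemma 6, uniformly over unit $f$ in the range of $V$,
$$\|z_f(s+N)\|\ge\delta^{1-c+o(1)}.\tag{14}$$

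A defect that is not aligned has $\|b\|\le\alpha^{-1/2}\|z'\|+T\delta$. In that case (13) gives $\|(z')^+\|\le(1+2\sqrt\alpha)\|z'\|+2T\delta$. If $z_f$ were never aligned on $[s,s+N]$, it would follow that $\|z_f(s+N)\|\le\delta^{1-o(1)}$, contrary to (14). So $z_f(s+N)$ is aligned for every unit $f$ in the range of $V$.

*Step 5: the next burst is not late.* Suppose that, along a subsequence, $t_{r+iK+k}\ge(i+1+2c')T$ for some $c'\in(0,1/2)$. Choose $t_*=(i+1+c')T+o(T)$ outside the windows. By Step 1, the stages between $s$ and $t_*$ contain fewer than $k$ catapults in total.

Start from the range of $V$. At the beginning of each of these windows, restrict to the vectors $f$ whose current block $b$ is orthogonal to the $o_i$ of that stage. This is one linear condition per catapult.

The noise within a window contributes at most $C^\omega\delta=o(T\delta)$. By (10), the window therefore sends each remaining aligned defect to
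$$\Lambda^{2\omega}\big(Eb+o(\|b\|)\big),$$
uniformly over unit $f$. After enlarging $\alpha$, still with $\alpha\to0$, this defect is aligned again. At most $d$ enlargements are needed.

Fewer than $k$ conditions are imposed, so some unit $f$ survives until $t_*$. By (14) and the growth of aligned defects,
$$\|z_f(t_*)\|\ge\delta^{1-c+o(1)}(\Lambda-o(1))^{t_*-s-N}=\delta^{-c'+o(1)}\to\infty.$$
This contradicts the boundedness of the runs. Hence $t_{r+iK+k}\le(i+1)T+o(T)$.

Together with (12), this shows that $t_{r+iK+1},\dots,t_{r+iK+k}$ all equal $(i+1)T+o(T)$. The induction is complete, and the theorem follows. ∎
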